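# Exact worst-case orders of a local Jacobian smoothing method at degenerate solutions of Nonlinear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how the speed of the local Jacobian smoothing method for the Kanzow–Kleinmichel family depends on its smoothing parameters $\mu_k$. We work near a solution where $F'$ is Lipschitz continuous, the C-subdifferential is nonsingular and strict complementarity fails. No sequence $\{\mu_k\}$ fixed in advance guarantees a q-order above $3/2$. An explicit sequence with a small enough scale factor attains $3/2$ from all nearby starting points outside a thin cone. If $\mu_k$ is the $p$-th power of the maximum norm of the residual, the worst-case q-order is exactly $p-1$ for $2<p<3$ and falls to exactly $p/2$ for $3\le p<4$. Thus, less smoothing can give slower convergence.

**Keywords:** nonlinear complementarity problem; Jacobian smoothing; degenerate solution; order of convergence.

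## 1. Introduction

Given a continuously differentiable map $F:\mathbb R^n\to\mathbb R^n$, the Nonlinear Complementarity Problem (NCP) asks for a point with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0.$$

Many equilibrium models take this form [2]. A solution $x_*$ is *degenerate* if the set $J=\{j:(x_*)_j=F_j(x_*)=0\}$ is not empty.

Kanzow and Kleinmichel [3] reduce the NCP to the system $\Phi_\lambda(x)=0$, whose $i$-th component is $\varphi_\lambda(x_i,F_i(x))$, where

$$\varphi_\lambda(a,b)=G_\lambda(a,b)-a-b,\qquad G_\lambda(a,b)=\sqrt{(a-b)^2+\lambda ab},\qquad \lambda\in(0,4).$$

The value $\lambda=2$ gives the Fischer–Burmeister function. Arenas, Martínez and Pérez [1] replace $G_\lambda$ by $G_{\lambda\mu}=\sqrt{G_\lambda^2+(4-\lambda)\mu}$, with $\mu>0$. This gives smooth maps $\varphi_{\lambda\mu}$ and $\Phi_{\lambda\mu}$, and the iteration

$$\Phi'_{\lambda\mu_k}(x_k)(x_{k+1}-x_k)=-\Phi_\lambda(x_k).\tag{1}$$

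Iterations of this type are due to Chen, Qi and Sun [4], and Kanzow and Pieper [5] developed them for general NCPs. Both works obtain quadratic convergence by keeping the smoothed Jacobian within $O(\|\Phi(x_k)\|)$ of the C-subdifferential at $x_k$. This condition is sufficient, and the threshold that enforces it in [5] depends on the smallest nonzero value of $x_i^2+F_i(x)^2$.

In [1], by contrast, $\{\mu_k\}$ is any sequence tending to zero, and Lemma 3.5 there asserts q-quadratic convergence. We shall see that this assertion fails for every such sequence. Its proof uses Lemma 2.7 of [1], which for $u=v$ would force $\nabla\varphi_{\lambda\mu}=\nabla\varphi_\lambda$. The experiments of [1], run with two geometric sequences, already suggest that the choice of sequence matters.

These observations motivate our question: *what is the error of (1) as a function of the smoothing parameters, and is a smaller parameter always better?*

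Some related results are known for other methods. In the smoothing Newton method of Qi, Sun and Zhou [6], the quantity that corresponds to $\sqrt\mu$ is driven to the order of the squared residual. Monteiro and Wright [7] showed that degeneracy prevents superlinear convergence for a class of interior-point methods. Lee and Wright [8] give sufficient ranges for the exponent of a residual-based damping term in proximal Newton methods with singular Jacobians. We know of no matching upper and lower bounds for Jacobian smoothing.

In this paper, we answer the question under the hypotheses H1–H3 of [1], which are recalled in Section 3. Let $\|\cdot\|$ be the maximum norm, and put $e_k=\|x_k-x_*\|$ and $\ell_k=-\ln e_k$. The *q-order* is $\liminf\ell_{k+1}/\ell_k$ and the *r-order* is $\liminf\ell_k^{1/k}$. The first never exceeds the second [9], and both are infinite if some iterate equals $x_*$. At degenerate solutions we prove the following local results.

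1. Suppose that the errors and the parameters decrease superlinearly and that $\mu_k$ stays well above $e_k^3$. Then either the iterates obey the estimate that holds at nondegenerate solutions, or $e_{k+1}$ equals $\min\{e_k,\mu_k/e_k\}$ up to a factor $\exp(O(k))$, whatever $F$, $n$ and $\lambda$ are (Theorem 3.4).
2. For starting points outside a thin cone and small parameters, the best q-order that a prescribed sequence can guarantee is exactly $3/2$ (Theorems 3.5 and 4.1). Under the same restrictions, geometric sequences give only linear convergence (Theorem 3.6).
3. For $\mu_k=\|\Phi_\lambda(x_k)\|^p$, the worst-case order is not monotone in $p$ (Theorems 3.7 and 4.3). For instance, $p=2.9$ guarantees order $1.9$, while $p=3.1$ guarantees only $1.55$.

The mechanism is as follows. Smoothing adds an error of size about $\mu_k/e_k$. While this exceeds the usual Newton error $e_k^2$, it keeps the relevant degenerate components comparable in size. Otherwise the two errors can cancel and leave a component at the scale $\sqrt\mu$, where smoothing does the most harm.

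Section 2 computes the error introduced by the smoothing. Section 3 derives the rates of convergence. Section 4 gives test problems which show that the rates are sharp, and Section 5 contains some final remarks.

## 2. The defect of the smoothed family

Fix $\lambda\in(0,4)$, and put $\kappa=\sqrt\lambda/2\in(0,1)$ and $\nu=(4-\lambda)\mu$. Since

$$G_\lambda(a,b)^2=\kappa^2(a+b)^2+(1-\kappa^2)(a-b)^2,\tag{2}$$

the function $G_\lambda$ is a Euclidean norm. We write $u\asymp v$ when $u/v$ lies between two positive constants.

**Definition 2.1.** For $r\ge0$ and $\mu>0$, let

$$\theta=\frac{r}{\sqrt{r^2+\nu}},\qquad d_\mu(r)=(1-\theta)r,\qquad T_\mu(r)=\min\{r,\mu/r\},$$

with $T_\mu(0)=0$. We call $d_\mu$ the *defect*.

Observe that $T_\mu(r)\le\sqrt\mu$ and that, for $r,r'>0$,

$$|\ln T_\mu(r)-\ln T_\mu(r')|\le|\ln r-\ln r'|.\tag{3}$$

**Lemma 2.2.** *Let $z,w\in\mathbb R^2$ and $r=G_\lambda(z)$. Then:*

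(a) $\varphi_\lambda(z)=\nabla\varphi_{\lambda\mu}(z)^Tz+d_\mu(r)$.

(b) $|\nabla G_{\lambda\mu}(z)^Tw|\le\theta\, G_\lambda(w)$ *and* $|\nabla\varphi_{\lambda\mu}(z)^Tw|\le(\kappa^{-1}+\theta)G_\lambda(w)$.

(c) *For $r>0$, $d_\mu(r)\asymp T_\mu(r)$, with constants depending only on $\lambda$. Moreover, $d_\mu(r)=\frac{\nu}{2r}(1+O(\nu/r^2))$.*

*Proof.* We have $\nabla G_{\lambda\mu}(0)=0$, and $\nabla G_{\lambda\mu}(z)=\theta\nabla G_\lambda(z)$ for $z\ne0$. Euler's identity gives (a). Part (b) follows from the Cauchy–Schwarz inequality and the bound $|w_1+w_2|\le G_\lambda(w)/\kappa$, which comes from (2). Finally,

$$d_\mu(r)=\frac{r\nu}{\sqrt{r^2+\nu}\,\big(\sqrt{r^2+\nu}+r\big)},$$

and the denominator lies between $r^2+\nu$ and $2(r^2+\nu)$. This gives (c). □

The next formula will be used for the test problems.

**Lemma 2.3.** *Suppose that $F_j(x)=f(x_j)$, with $f(0)=0$ and $f'(0)=1$. For small $t=x_j$, a step of (1) replaces $t$ by*

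$$t^+=\frac{d_\mu(r)+Q\,(tf'(t)-f(t))}{P+Qf'(t)},\tag{4}$$

*where $r=G_\lambda(t,f(t))$ and $(P,Q)^T=-\nabla\varphi_{\lambda\mu}(t,f(t))$. For $t\neq0$ and $\eta=|f(t)/t-1|$,*

$$r=2\kappa|t|(1+O(\eta)),\qquad P,\,Q=1-\kappa\theta\operatorname{sgn}t+O(\eta),\tag{5}$$

*with constants depending only on $\lambda$.*

*Proof.* By Lemma 2.2(a), the $j$-th equation of (1) reads $Pt^++Q\,(f(t)+f'(t)(t^+-t))=d_\mu(r)$. The estimates (5) follow from homogeneity, $G_\lambda(1,1)=2\kappa$ and $\nabla G_\lambda(1,1)=(\kappa,\kappa)^T$. They also show that the denominator in (4) is positive for small $t$. □

## 3. Algorithm and rates of convergence

**Algorithm 3.1** [1]. Given $x_0$ and $\lambda$, for $k=0,1,\dots$ take $\mu_k>0$ and compute $x_{k+1}$ from (1).

The set $\partial_C\Phi_\lambda(x)$ consists of the matrices whose $i$-th row is a Clarke generalized gradient of the $i$-th component of $\Phi_\lambda$ at $x$. Throughout this section we assume:

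- **H1.** $x_*$ solves the NCP.
- **H2.** $F'$ is Lipschitz continuous near $x_*$.
- **H3.** Every matrix in $\partial_C\Phi_\lambda(x_*)$ is nonsingular.

For $j\in J$, put $r_j(x)=G_\lambda(x_j,F_j(x))$. A maximum over an empty set is zero. For $\gamma>0$, let

$$\mathcal S_\gamma=\Big\{x\ne x_*:\ \max_{j\in J}r_j(x)\ge\gamma\|x-x_*\|\Big\}.$$

Since $G_\lambda$ is a norm, $\mathcal S_\gamma$ contains every point outside a cone around the subspace $\{x_J=0\}$. This cone can be made arbitrarily thin by taking $\gamma$ small.

We begin with a technical lemma that bounds one step from both sides.

**Lemma 3.2.** *There are $C\ge1$ and $0<\delta\le1/(4C)$ with the following property. Let $e=\|x-x_*\|\le\delta$ and $0<\mu\le\delta$. Then the next iterate $x^+$ is well defined, and $e^+=\|x^+-x_*\|$ satisfies*

$$e^+\le C\Big(e^2+\mu e+\max_{j\in J}T_\mu(r_j(x))\Big),\qquad e^+\le Ce.\tag{6}$$

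*For $j\in J$, with $\theta$ evaluated at $r_j(x)$,*

$$r_j(x^+)\ge\frac{\kappa(1-\theta)}{1+\kappa\theta}\,r_j(x)-Ce^2,\qquad r_j(x^+)\ge \frac{T_\mu(r_j(x))}{C}-Ce^2.\tag{7}$$

*In addition, $r_j(x)\le Ce$, $r_j(x^+)\le Ce^+$ and $\|\Phi_\lambda(x)\|\asymp e$.*

*Proof.* Put $H=\Phi'_{\lambda\mu}(x)$, $h=x-x_*$ and $h^+=x^+-x_*$. Let $\mathbf e_j$ be the $j$-th canonical vector. The bounds $r_j(x)\le Ce$ and $r_j(x^+)\le Ce^+$ hold near $x_*$ by Lipschitz continuity.

Let $j\in J$. Since $\varphi_\lambda$ is convex, the chain rule [10, Theorem 2.3.10] holds with equality. Hence the generalized gradient of the $j$-th component at $x_*$ is

$$\{(\xi-1)\mathbf e_j+(\chi-1)\nabla F_j(x_*):(\xi,\chi)\in\partial G_\lambda(0)\}.$$

By Lemma 2.2(b), all values of $\nabla G_{\lambda\mu}$ lie in $\partial G_\lambda(0)$. So row $j$ of $H$ is within $O(e)$ of this set.

For $i\notin J$, the $i$-th component of $\Phi_\lambda$ has a Lipschitz gradient near $x_*$, and row $i$ of $H$ differs from that gradient by $O(\mu)$. Thus $H$ is within $O(e+\mu)$ of the compact set $\partial_C\Phi_\lambda(x_*)$. By H3, $H^{-1}$ exists and is uniformly bounded when $\delta$ is small.

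Now $Hh^+=Hh-\Phi_\lambda(x)$. For $i\notin J$, the $i$-th component of the right side is $O(e^2+\mu e)$. For $j\in J$, let $z_j=(x_j,F_j(x))$. Then $(h_j,\nabla F_j(x)^Th)=z_j+O(e^2)$, so Lemma 2.2(a) gives

$$(Hh^+)_j=-d_\mu(r_j(x))+O(e^2).\tag{8}$$

Together with Lemma 2.2(c), this proves (6).

Since $e^+=O(e)$, we also have $(h_j^+,\nabla F_j(x)^Th^+)=(x_j^+,F_j(x^+))+O(e^2)$. By Lemma 2.2(b),

$$|(Hh^+)_j|\le(\kappa^{-1}+\theta)\,r_j(x^+)+O(e^2).$$

Comparing this with (8) proves (7).

Finally, take $\mu=e^4$. Then $e^+=O(e^2)$, and $\Phi_\lambda(x)=H(h-h^+)$ gives $\|\Phi_\lambda(x)\|\asymp e$. □

From now on, $C$ and $\delta$ are fixed, and $\bar\mu$ is any number with $0<\bar\mu\le(\delta/2C)^2$.

**Lemma 3.3.** *If $e_0\le\delta$, $\mu_k\le\bar\mu$ and $\mu_k\to0$, then Algorithm 3.1 is well defined, $e_k\le\min\{\delta,C^ke_0\}$ and $x_k\to x_*$. If the sequence $\{\mu_k\}$ is prescribed, $\mu_{k+1}/\mu_k^2\to\infty$ and $e_0$ is small enough, then $e_{k+1}\le3C\sqrt{\mu_k}$ for all $k$.*

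*Proof.* By (6), $e_{k+1}\le e_k/2+C\sqrt{\mu_k}\le\delta$ and $e_{k+1}\le Ce_k$. This gives the first assertion.

If $e_k^2\le\sqrt{\mu_k}$, then (6) gives $e_{k+1}\le3C\sqrt{\mu_k}$. This implies $e_{k+1}^2\le\sqrt{\mu_{k+1}}$ whenever $\mu_{k+1}\ge81C^4\mu_k^2$, which holds for all $k\ge k_1$, say. For $k\le k_1$, the inequality $e_k^2\le\sqrt{\mu_k}$ holds when $e_0$ is small. □

The following theorem is our main tool. It does not depend on how the parameters were chosen.

**Theorem 3.4.** *Consider a run of Algorithm 3.1 with $e_k,\mu_k\le\delta$, $e_k^{1/k}\to0$ and $\mu_{k+1}/\mu_k\to0$. Put*

$$E_k=\sup_{i\ge k}\,(2C)^{(i-k)/2}e_i,\qquad \tau_k=2C^2E_k^2,$$

*and suppose that $\mu_k>Ce_k\tau_k$ for all $k$.*

(a) *If $r_j(x_k)>\tau_k$ for some $j\in J$ and some $k$, then no iterate equals $x_*$ and*

$$\ln e_{k+1}=\ln\min\{e_k,\ \mu_k/e_k\}+O(k).\tag{9}$$

(b) *Otherwise, $e_{k+1}=O(e_k^2+\mu_ke_k)$.*

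The constants may depend on the run. When the errors shrink by a factor $\sqrt{2C}$ or more at each step, $E_k=e_k$, and the last hypothesis reads $\mu_k>2C^3e_k^3$.

*Proof.* The numbers $E_k$ are finite and tend to zero. They satisfy $E_k=\max\{e_k,\sqrt{2C}E_{k+1}\}$, so $\tau_{k+1}\le\tau_k/(2C)$. Write $r_{j,k}=r_j(x_k)$ and $T_{j,k}=T_{\mu_k}(r_{j,k})$.

(a) Let $A_k=\{j\in J:r_{j,k}>\tau_k\}$. For $j\in A_k$ we have $\mu_k/r_{j,k}\ge\mu_k/(Ce_k)>\tau_k$, and hence $T_{j,k}>\tau_k$. Since $Ce_k^2\le\tau_k/(2C)$, (7) gives

$$r_{j,k+1}\ge\frac{T_{j,k}}{2C}>\tau_{k+1}.\tag{10}$$

Thus the sets $A_k$ increase, and they equal a fixed nonempty set $A$ for large $k$. In particular, no iterate equals $x_*$.

Fix $j\in A$ and put $y_k=r_{j,k}/\mu_k>0$. By (10), for large $k$,

$$y_{k+1}\ge\frac{\mu_k}{2C\mu_{k+1}}\min\Big\{y_k,\frac1{Ce_k}\Big\}\ge2\min\{y_k,1\}.$$

Therefore $y_k\ge1$ eventually, and then $T_{j,k}\ge\mu_k\ge\mu_ke_k$. Moreover, $e_k^2\le\tau_k<T_{j,k}$, and $T_{i,k}\le\tau_k<T_{j,k}$ for $i\in J\setminus A$. So (6) gives $e_{k+1}\le3C\max_{j\in A}T_{j,k}$.

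Combining this with (10) and $r_{j,k+1}\le Ce_{k+1}$, we find that for large $k$ the numbers $e_{k+1}$ and $r_{j,k+1}$, $j\in A$, all lie in the interval

$$\Big[\frac1{2C^2}\min_{j\in A}T_{j,k},\ \ 3C^2\max_{j\in A}T_{j,k}\Big].\tag{11}$$

Let $R_k$ be the ratio of the largest to the smallest of the numbers $e_k$ and $r_{j,k}$, $j\in A$. By (3) and (11), $R_{k+1}\le6C^4R_k$, so $\ln R_k=O(k)$. Using (11) and (3) again, for $j\in A$,

$$\ln e_{k+1}=\ln T_{j,k}+O(k)=\ln T_{\mu_k}(e_k)+O(k).$$

(b) Here (6) gives $e_{i+1}\le3C^3(E_i+\mu_i)E_i$ for all $i$. Since $(2C)^{(i-k)/2}E_i\le E_k$ for $i\ge k$,

$$E_{k+1}=\sup_{i\ge k}(2C)^{(i-k)/2}e_{i+1}\le3C^3E_k\,\sup_{i\ge k}(E_i+\mu_i).$$

The last supremum tends to zero. Hence $E_k=e_k$ for large $k$, and the assertion follows. □

We apply this result first to sequences chosen in advance.

**Theorem 3.5.** *Let $\mu_k\le\bar\mu$ be a prescribed sequence with $\mu_{k+1}/\mu_k\to0$ and $\mu_{k+1}/\mu_k^{3/2}\to\infty$, and let $\gamma>0$. If $x_0$ is close enough to $x_*$, then one of the conclusions of Theorem 3.4 holds. If also $x_0\in\mathcal S_\gamma$, then (9) holds.*

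*In particular, let*

$$\mu_k=\frac{\bar\mu\,\exp(-b^k)}{k+1},\qquad 1<b\le\tfrac32.$$

*Then the convergence is q-superlinear from all nearby starting points. For those in $\mathcal S_\gamma$, we have $\ell_k=b^k/(b+1)+O(k^2)$, so the q-order is exactly $b$.*

*Proof.* By Lemma 3.3, $e_k\le C^ke_0$ and $e_{k+1}\le3C\sqrt{\mu_k}$. Hence $e_k^{1/k}\to0$. Beyond an index that does not depend on $x_0$, we have $E_k\le3C\sqrt{\mu_{k-1}}$ and

$$Ce_k\tau_k\le54C^6\mu_{k-1}^{3/2}<\mu_k.$$

For $i\ge1$ we also have $e_i^2\le(C^ie_0)^{3/2}(3C\sqrt{\mu_{i-1}})^{1/2}$. Since $\mu_i^{1/i}\to0$, it follows that $\tau_k\le\tau_0=O(e_0^{3/2})$. Thus, for small $e_0$, the inequality $\mu_k>Ce_k\tau_k$ also holds at the finitely many earlier indices, and $\gamma e_0>\tau_0$. Theorem 3.4 gives the first two assertions.

The particular sequence satisfies the hypotheses, and for it (9) reads

$$\ell_{k+1}=\max\{\ell_k,\ b^k-\ell_k\}+O(k).$$

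The sequence $b^k/(b+1)$ satisfies this recursion with no error term, and the right side is 1-Lipschitz in $\ell_k$. Therefore $\ell_k-b^k/(b+1)=O(k^2)$. In case (b) of Theorem 3.4, the convergence is clearly q-superlinear as well. □

The next theorem covers geometric sequences, which are the kind used in [1].

**Theorem 3.6.** *Let $J\ne\emptyset$, $\gamma>0$, $\sigma\in(0,1)$ and $\mu_k=\mu_0\sigma^k$. Suppose that $\mu_0$ is small enough and that $x_0\in\mathcal S_\gamma$ is close enough to $x_*$. Then $e_k=O(\sigma^{k/2})$ and $\liminf e_k^{1/k}>0$. If $\sigma<\lambda/4$, then*

$$0<\liminf\frac{e_k}{\sqrt{\mu_k}}\le\limsup\frac{e_k}{\sqrt{\mu_k}}<\infty.$$

*Proof.* By Lemma 3.3, we may assume that $e_k\le B\sqrt{\mu_k}$ for all $k$, where $B=3C/\sqrt\sigma$. Put $\rho_k=\max_{j\in J}r_j(x_k)$ and $\zeta_k=\rho_k/\sqrt{\mu_k}\le CB$. By (7),

$$\rho_{k+1}\ge g(\zeta_k)\rho_k-Ce_k^2,\qquad g(\zeta)=\frac{\kappa(1-\theta)}{1+\kappa\theta},\quad\theta=\frac{\zeta}{\sqrt{\zeta^2+4-\lambda}}.$$

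The function $g$ is positive and decreasing, with $g(0)=\kappa$. Let $g_0=g(CB)$ and $L=\max\{1/\gamma,4C/g_0\}$. Fix $\eta\in(0,g_0/2]$, and require $\eta<\kappa-\sqrt\sigma$ if $\sigma<\lambda/4=\kappa^2$. Take $\mu_0$ so small that $CLB\sqrt{\mu_0}\le\eta$ and $(B\sqrt{\mu_0}+\mu_0)L\le1$.

We claim that $e_k\le L\rho_k$ for all $k$. This holds for $k=0$. If it holds for $k$, then $Ce_k^2\le\eta\rho_k$, so

$$\rho_{k+1}\ge(g(\zeta_k)-\eta)\rho_k\ge g_0\rho_k/2.$$

By (6), $e_{k+1}\le2C\rho_k\le L\rho_{k+1}$, which proves the claim. In particular, $Ce_k\ge\rho_k\ge(g_0/2)^k\rho_0$.

If $\sigma<\kappa^2$, choose $\zeta_*>0$ with $g(\zeta_*)-\eta>\sqrt\sigma$. As long as $\zeta_k\le\zeta_*$, the sequence $\zeta_k$ grows at least by a fixed factor greater than one. When $\zeta_k>\zeta_*$, we have $\zeta_{k+1}\ge g_0\zeta_*/2$. Hence $\liminf\zeta_k>0$. □

We now let the parameter depend on the residual. Part (a) below is the expected bound for very small parameters, and we include it for comparison.

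**Theorem 3.7.** *Let $\mu_k=\|\Phi_\lambda(x_k)\|^p$ with $p>2$, let $\gamma>0$, and let $x_0$ be close enough to $x_*$.*

(a) *If $J=\emptyset$ or $p\ge4$, the convergence is q-quadratic.*

(b) *If $2<p<3$, the q-order is at least $p-1$. If also $x_0\in\mathcal S_\gamma$, then $\ell_{k+1}=(p-1)\ell_k+O(k)$, and both orders equal $p-1$.*

(c) *If $3\le p<4$, then $e_{k+1}=O(e_k^{p/2})$. If also $|J|=1$, then $e_{k+2}=O(e_k^p)$.*

(d) *If instead $\mu_k=\|\Phi_\lambda(x_k)\|^3\ln(1/\|\Phi_\lambda(x_k)\|)$, the q-order is at least $2$, and $e_k\le\exp(-c\,2^k)$ for some $c>0$.*

*Proof.* By Lemma 3.2, $\mu_k\asymp e_k^p$. Since $T_\mu\le\sqrt\mu$, (6) gives $e_{k+1}=O(e_k^{\min\{2,p/2\}})$, and it gives $e_{k+1}=O(e_k^2)$ when $J=\emptyset$. This proves (a) and the first part of (c). For the rule in (d), we get $e_{k+1}=O(e_k^{4/3})$ in the same way. In all cases, $\ell_k$ grows at least geometrically.

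For (b) and (d), a small $e_0$ ensures that $E_k=e_k$, $\mu_k>2C^3e_k^3$ and $\gamma e_0>\tau_0$. (If $x_*$ is reached, continue the run with any positive, superlinearly decreasing parameters.) So Theorem 3.4 applies, and its first case occurs when $x_0\in\mathcal S_\gamma$. Its second case gives q-quadratic convergence.

In the first case, (9) gives $\ell_{k+1}=(p-1)\ell_k+O(k)$, which proves (b). For the rule in (d), it gives $\ell_{k+1}=2\ell_k-\ln\ell_k+O(k)$. Hence $\ln\ell_k=O(k)$, and so $\ell_k=c'2^k+O(k)$ for some $c'$. Since $\ell_k$ grows geometrically, $c'>0$. This proves (d).

Finally, let $J=\{j\}$, $3\le p<4$ and $T=T_{\mu_k}(r_j(x_k))$. If $T\le2C^2e_k^2$, then $e_{k+1}=O(e_k^2)$, so $e_{k+2}=O(e_k^p)$. Otherwise, (6) and (7) give $e_{k+1}=O(T)$ and $r_j(x_{k+1})\ge T/(2C)$. Then

$$T_{\mu_{k+1}}(r_j(x_{k+1}))=O(e_{k+1}^{p-1})=O(e_{k+1}^2),$$

and again $e_{k+2}=O(e_{k+1}^2)=O(e_k^p)$. □

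## 4. Test problems

In this section, we show that the exponents obtained above cannot be improved. All our problems have a positive definite $F'(x_*)$, and this implies H3. Indeed, each row of a matrix in $\partial_C\Phi_\lambda(x_*)$ has the form $-(P_i\mathbf e_i+Q_i\nabla F_i(x_*))^T$, with $P_i,Q_i\ge0$ and $P_i+Q_i>0$. A vector $h$ in the kernel therefore satisfies $h_i(F'(x_*)h)_i\le0$ for all $i$, so $h=0$.

### Prescribed sequences

**Theorem 4.1.** *Let $\lambda\in(0,4)$, and let $\{\mu_k\}$ be any positive sequence tending to zero. Consider $F(x)=x-ax^2$ on $\mathbb R$, with $x_*=0$.*

(a) *If $\mu_{k+1}/\mu_k^{3/2}\to\infty$, take $a=0$. Then the r-order is at most $3/2$ for every small $x_0>0$.*

(b) *Otherwise, take $a$ large enough. Then there are starting points arbitrarily close to $0$ from which the iterates converge to $0$ with q-order $1$, and not q-superlinearly.*

*Proof.* By (4), (5) and Lemma 2.2(c), there are constants $0<c_1<c_2$, depending only on $\lambda$, with the following property. For each $a\ge0$ there is $\delta_a>0$ such that, for $|t|\le\delta_a$ and all $\mu>0$,

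$$t^+=A\,T_\mu(|t|)-B\,a\,t^2\quad\text{for some } A,B\in[c_1,c_2].\tag{12}$$

The same formulas give $|t^+|\le(\kappa+o(1))|t|$ as $t\to0$, uniformly in $\mu$. After shrinking $\delta_a$, all runs from $[-\delta_a,\delta_a]$ stay there and converge to $0$. We may also assume that $c_2a\delta_a\le c_1/2$, so that

$$0<|t|\le\sqrt\mu\quad\Longrightarrow\quad t^+\ge c_1|t|/2.\tag{13}$$

(a) Here $x_{k+1}\ge c_1\min\{x_k,\mu_k\}$ and $-\ln\mu_k=O((3/2)^k)$. Hence $\ell_k=O((3/2)^k)$.

(b) There is $L$ such that $\mu_{m+1}\le L\mu_m^{3/2}$ for infinitely many $m$, which we call *special*. Take $a>8c_2L/c_1^4$. If $m$ is special and $|x_m|=\sqrt{\mu_m}$, then (13) gives $x_{m+1}>0$ and $\mu_{m+1}\le L(2/c_1)^3x_{m+1}^3$. By (12),

$$x_{m+2}\le\big(8c_2L/c_1^3-c_1a\big)x_{m+1}^2<0.\tag{14}$$

Let $X_k(t)$ be the $k$-th iterate from $x_0=t$. It is continuous in $t$, and $X_k(t)=0$ implies $X_{k+1}(t)=0$. Call $t$ *slow* if $0<|X_k(t)|\le\sqrt{\mu_k}$ for infinitely many $k$. By (13), it is enough to find slow points arbitrarily close to $0$.

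Let $I\subset(0,\delta_a]$ be a half-open interval with endpoints $u\notin I$ and $v\in I$. Call $I$ *admissible at time $k$* if $X_k(u)=0$ and $0<|X_k|\le\sqrt{\mu_k}$ on $I$. Every short interval $(0,\epsilon]$ is admissible at time $0$.

Suppose that $I$ is admissible at time $k$. By continuity and repeated use of (13), each $X_m$ with $m>k$ is positive at the points of $I$ close enough to $u$. We claim that, unless $v$ is slow, some $X_{k'}$ with $k'>k$ vanishes in $I$.

This is clear if some iterate of $v$ is zero. If not, then $|X_m(v)|>\sqrt{\mu_m}$ for all large $m$. Choose such an $m>k$ that is special. By the intermediate value theorem, $|X_m(w)|=\sqrt{\mu_m}$ for some $w\in I$, and then $X_{m+2}(w)<0$ by (14). Since $X_{m+2}$ is positive near $u$, it vanishes in $I$. This proves the claim.

Let $u'$ be the zero of $X_{k'}$ in $I$ that is closest to $u$. A short interval adjacent to $u'$, on the side of $u$, is admissible at time $k'$, and its closure lies in $I$.

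Repeat this construction, starting from $(0,\epsilon]$. Either it stops at a slow point, or it produces nested intervals with a common point. That point is slow. □

In this example, every small $x_0\ne0$ belongs to $\mathcal S_\kappa$. Thus Theorems 3.5 and 4.1 together show that $3/2$ is the best q-order that a prescribed sequence can guarantee on the sets $\mathcal S_\gamma$.

The threshold $\lambda/4$ in Theorem 3.6 cannot be raised either. For $F(x)=x$ and $x_0>0$, formula (4) gives $0<x_{k+1}\le\kappa x_k$. Hence $e_k=o(\sqrt{\mu_k})$ when $\sigma>\lambda/4$.

Theorem 3.6 also applies to the fifth test function of [1], on which the influence of $\{\mu_k\}$ was reported. As printed there, the function vanishes at $x_*=(0,3,1,\tfrac12,0)$, so $J=\{1,5\}$. The matrix $F'(x_*)$ is the identity, except for the entries $(1,5)$ and $(5,1)$, which equal $0.03$. Take $\mu_k=\mu_0100^{-k}$ and any $\lambda\geq0.1$. Under the smallness and starting conditions of the theorem, the error is of exact order $10^{-k}$.

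### Powers of the residual

Let $3\le p<4$ and $p-1<m\le2p-3$. Define

$$f(t)=t-\alpha|t|^{p-1}+\beta|t|^m,\qquad\alpha=\frac{(1+\kappa)(2-2\kappa)^p}{\kappa(p-2)}.$$

The derivative of $f$ is locally Lipschitz continuous. The coefficient $\alpha$ is chosen so that the Newton error cancels the defect.

**Lemma 4.2.** *Let $\beta$ be large enough. For small $t>0$, the point $t^+$ given by (4) satisfies:*

(a) *If $\mu=|\varphi_\lambda(t,f(t))|^p$, then $t^+\asymp t^m$.*

(b) *If $t^p/\mu$ is small enough, then $t^+\asymp T_\mu(t)$.*

*Proof.* The denominator in (4) lies between two positive constants, and

$$tf'(t)-f(t)=-\alpha(p-2)t^{p-1}+\beta(m-1)t^m.$$

In (b), we have $t^{p-1}/T_\mu(t)=\max\{t^{p-2},t^p/\mu\}$, so the defect dominates the numerator.

In (a), (5) gives $\mu=(2-2\kappa)^pt^p(1+O(t^{p-2}))$. Since $\nu=4(1-\kappa^2)\mu$, Lemma 2.2(c) and (5) yield

$$d_\mu(r)=(1-\kappa)\alpha(p-2)t^{p-1}+O(t^{2p-3}),\qquad Q=1-\kappa+O(t^{p-2}).$$

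For $t$ below a threshold depending on $\beta$, the constants here do not depend on $\beta$, because $m>p-1$. The terms of order $t^{p-1}$ cancel, and the numerator in (4) equals

$$(1-\kappa+o(1))\,\beta(m-1)t^m+O(t^{2p-3}).$$

Since $m\le2p-3$, the assertion follows for large $\beta$. □

**Theorem 4.3.** *Let $\lambda\in(0,4)$, $3\le p<4$ and $\mu_k=\|\Phi_\lambda(x_k)\|^p$, and take $\beta$ as in Lemma 4.2. For each problem below, the stated orders occur on an open set of starting points whose closure contains $x_*$.*

(a) *For $F(x)=(f(x_1),\,x_2-1+x_1^2)$, with $m=p$ and $x_*=(0,1)$, the q-order is $p/2$ and the r-order is $\sqrt p$.*

(b) *For $F(x)=(f(x_1),f(x_2))$, with $m=p^2/4$ and $x_*=0$, both orders equal $p/2$.*

*Proof.* Both exponents $m$ lie in $(p-1,2p-3]$, and $F'(x_*)=I$ in both problems.

(a) Put $t=x_1>0$ and $y=F_2(x)$, so that $e\asymp\max\{t,|y|\}$. For $x_2$ near $1$,

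$$\varphi_\lambda(x_2,y)=-(2-\tfrac\lambda2)y+O(y^2),\qquad\nabla\varphi_{\lambda\mu}(x_2,y)=\Big(O(y^2+\mu),\ -(2-\tfrac\lambda2)+O(|y|+\mu)\Big)^T.$$

The second equation of (1) therefore gives $y+\nabla F_2(x)^T(x^+-x)=O(y^2+\mu e)$. Since $F_2$ is quadratic,

$$y^+=(t^+-t)^2+O(y^2+\mu e).\tag{15}$$

Fix a small $\epsilon>0$, and suppose that $|y|<\epsilon t$ with $t$ small. Then the norm of $\Phi_\lambda$ is attained in its first component. Lemma 4.2(a) and (15) give $t^+\asymp t^p$ and $y^+\asymp t^2$.

The next parameter is thus $\mu^+\asymp t^{2p}$. Lemma 4.2(b) and (15) now give $t^{++}\asymp t^p$ and $y^{++}=O(t^4)$. Since $p<4$, we again have $|y^{++}|<\epsilon t^{++}$. By induction,

$$e_{2k+1}\asymp e_{2k}^2,\qquad e_{2k+2}\asymp e_{2k}^p,$$

which proves (a).

(b) Put $\omega=p/2$ and $\epsilon=(\omega-1)/2$. Let $u_k>v_k>0$ be the two coordinates of $x_k$ in decreasing order, so that $\ell_k=-\ln u_k$. Put $D_k=|\ln v_k+\omega\ell_k|$. Suppose that $\ell_k$ is large and $D_k<\epsilon\ell_k$.

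Then $v_k\le u_k^{1+\epsilon}$, so $\mu_k=|\varphi_\lambda(u_k,f(u_k))|^p\asymp u_k^{2\omega}$. By Lemma 4.2, the coordinate $u_k$ is replaced by a number of order $u_k^{\omega^2}$. The coordinate $v_k$ is replaced by a number of order

$$\min\{v_k,\ u_k^{2\omega}/v_k\}=\exp(-\omega\ell_k-D_k).$$

The second number is the larger one, because $\omega+\epsilon<\omega^2$. Consequently,

$$\ell_{k+1}=\omega\ell_k+D_k+O(1),\qquad D_{k+1}=\omega D_k+O(1).$$

It follows that

$$\epsilon\ell_{k+1}-D_{k+1}=\omega(\epsilon\ell_k-D_k)+\epsilon D_k+O(1)\ge\epsilon^2\ell_k-O(1)>0.$$

Thus our assumptions persist for all $k$ if they hold for $k=0$. The recursions give $D_k=O(\omega^k)$ and $\ell_k=O(k\omega^k)$, so the r-order is at most $\omega$. By Theorem 3.7(c), the q-order is at least $\omega$. □

To obtain $|J|>2$, append components $F_i(x)=x_i$ and start them at zero, where they remain. Theorems 3.7 and 4.3 now give the following classification.

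**Corollary 4.4.** *Fix $\lambda\in(0,4)$ and let $\mu_k=\|\Phi_\lambda(x_k)\|^p$. Over all problems satisfying H1–H3 with $d=|J|$ degenerate indices, and all sufficiently close starting points, the worst-case orders are:*

| | $2<p<3$ | $3\le p<4$ |
|---|---|---|
| q-order, $d\ge1$ | $p-1$ | $p/2$ |
| r-order, $d=1$ | $p-1$ | $\sqrt p$ |
| r-order, $d\ge2$ | $p-1$ | $p/2$ |

For $0<p\le2$, (12) shows that the convergence is only linear even for $F(x)=x$.

## 5. Concluding remarks

In this paper, we have found the exact worst-case orders of Algorithm 3.1 at degenerate solutions satisfying H1–H3, for two natural ways of choosing the parameter. For prescribed sequences, the best guaranteed q-order is $3/2$, with the restrictions of Theorem 3.5 on the scale and the starting point. This barrier concerns the q-order only.

For powers of the residual, the guaranteed order approaches $2$ as $p$ increases to $3$. It then drops, and it recovers only at $p=4$. In particular, $\mu_k=\|\Phi_\lambda(x_k)\|^3\ln(1/\|\Phi_\lambda(x_k)\|)$ always gives local r-quadratic convergence, while the smaller parameter $\|\Phi_\lambda(x_k)\|^3$ can give order $3/2$.

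The problems of Theorem 4.3 are slow on open sets of starting points, but their coefficient $\alpha$ is tuned to the rule. For $p=3$, the problem with one degenerate index may be taken to be a cubic polynomial, since only $t>0$ is used. For $3<p<4$, the problems are twice continuously differentiable but not analytic. We have not determined the worst-case orders for analytic $F$ in that range.

## References

[1] Arenas F, Martínez HJ, Pérez R. A local Jacobian smoothing method for solving Nonlinear Complementarity Problems. *Universitas Scientiarum*, 25(1): 149–174, 2020.

[2] Ferris MC, Pang JS. Engineering and economic applications of complementarity problems. *SIAM Review*, 39(4): 669–713, 1997.

[3] Kanzow C, Kleinmichel H. A new class of semismooth Newton-type methods for nonlinear complementarity problems. *Computational Optimization and Applications*, 11(3): 227–251, 1998.

[4] Chen X, Qi L, Sun D. Global and superlinear convergence of the smoothing Newton method and its application to general box constrained variational inequalities. *Mathematics of Computation*, 67(222): 519–540, 1998.

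[5] Kanzow C, Pieper H. Jacobian smoothing methods for nonlinear complementarity problems. *SIAM Journal on Optimization*, 9(2): 342–373, 1999.

[6] Qi L, Sun D, Zhou G. A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities. *Mathematical Programming*, 87: 1–35, 2000.

[7] Monteiro RDC, Wright SJ. Local convergence of interior-point algorithms for degenerate monotone LCP. *Computational Optimization and Applications*, 3: 131–155, 1994.

[8] Lee CP, Wright SJ. Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions. arXiv:2602.10470, 2026.

[9] Potra FA. On Q-order and R-order of convergence. *Journal of Optimization Theory and Applications*, 63(3): 415–431, 1989.

[10] Clarke FH. *Optimization and Nonsmooth Analysis*. Society for Industrial and Applied Mathematics, 1990.
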